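# The Embedding Dimension of the Tempered Hilbert Simplex: Tempering Halves It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tempered Hilbert distance turns the co-simplex of discrete tempered exponential measures (TEMs) into a target for non-linear embeddings, with a temperature $t$ as a free parameter. We ask how the temperature affects the dimension needed to represent $n$ points exactly. At $t=1$, we show that the worst case over $n$-point metrics is exactly $n-1$. For every $t<1$, we show that any symmetric dissimilarity, once multiplied by a large enough constant, embeds exactly in dimension $n/2+O(\log n)$. Lowering the temperature has the same effect as rescaling. The bound is optimal up to the logarithmic term, for the co-simplex and for any other locally Lipschitz geometry fixed in advance. By contrast, Euclidean, hyperbolic and $\ell_\infty$ geometries need dimension $n-o(n)$ however their distances are tempered. Our embedding is explicit and exploits the asymmetry of the Funk distance. We also obtain dimension $n/2+o(n)$ under a condition on the temperature that does not involve $n$, and we extend the result to differentiable versions of the distance.

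## 1 Introduction

Tempered exponential measures (TEMs) deform exponential families through a temperature $t$, normalizing a power of the measure instead of the measure itself (Amid et al., 2023b). Discrete TEMs form the *co-simplex*, which Amid et al. (2023a) equipped with a tempered version of Hilbert's distance. At $t=1$ this is the Hilbert geometry of the simplex. That geometry is isometric to a normed space (de la Harpe, 1993) and was proposed as a target for graph embeddings by Nielsen and Sun (2023). Amid et al. (2023a) found experimentally that moving $t$ away from one can reduce the embedding loss. However, the tempered distance is an increasing function of the untempered one, with the same balls and Voronoi diagrams. It is therefore not obvious that this one parameter can change the capacity of the geometry by much.

In this paper, we measure capacity by the dimension needed to embed every $n$-point metric without error. We prove that tempering reduces it from exactly $n-1$ to $n/2+O(\log n)$. Since $n$ points have about $n^2/2$ distances, the tempered co-simplex asymptotically spends one real parameter per distance, which is the least possible.

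Earlier bounds for a fixed target all have leading term $n$. Fréchet's embedding places any $n$-point metric in $\ell_\infty^{n-1}$. Wolfe (1967) lowered the dimension to $n-2$ for $n\ge4$, and Petrov et al. (2010) lowered it to $n-c$ for every constant $c$ and large $n$. Ball (1990) showed that $\ell_\infty$ needs dimension $n-o(n)$. For the Hilbert simplex, Johnson and Kambites (2014) gave the upper bound $n-1$. One may also ask to preserve only the order of the distances (Bilu and Linial, 2005). When ties must be preserved too, Euclidean space still needs dimension $n-1$ (Almendra-Hernández and Martínez-Sandoval, 2022). To our knowledge, none of these geometries was known to achieve $(1-\varepsilon)n$, even after a monotone change of distance.

## 2 Exact Embeddings into the Co-simplex

### 2.1 A Primer on the $t$-Hilbert Distance

**Definitions.** Let $t<2$ and $\log_t x=(x^{1-t}-1)/(1-t)$, with $\log_1=\log$. We work in the open co-simplex
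$$\tilde\Delta_t^d=\Big\{\tilde p\in\mathbb R_{>0}^d:\ \sum_i\tilde p_i^{\,2-t}=1\Big\},$$
which has dimension $d-1$. Write $\|v\|_{\rm var}=\max_i v_i-\min_i v_i$. The $t$-Hilbert distance of Amid et al. (2023a) is
$$\rho_{t\text{-HG}}(\tilde p,\tilde q)=\log_t\frac{\max_i\tilde p_i/\tilde q_i}{\min_i\tilde p_i/\tilde q_i}=\log_t\exp\|\log\tilde p-\log\tilde q\|_{\rm var}.\tag{1}$$

**Embedding Dimension.** A *dissimilarity* on a set $V$ of $n\ge2$ points is a symmetric function $D$ on $V\times V$ that is zero on the diagonal and positive elsewhere. No triangle inequality is assumed. Its extreme off-diagonal values are $D_{\min}$ and $D_{\max}$, and its *aspect ratio* is $\Lambda(D)=D_{\max}/D_{\min}$.

We let $\dim_t(D)$ be the least value of $d-1$ for which there are points $\tilde p_a\in\tilde\Delta_t^d$ with
$$\rho_{t\text{-HG}}(\tilde p_a,\tilde p_b)=D(a,b)\qquad(a,b\in V).$$
If no $d$ works, then $\dim_t(D)=\infty$. A connected graph is identified with its shortest-path metric.

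### 2.2 From Embeddings to Funk Splittings

We make two elementary reductions. Proofs of all statements in the main text are in Appendix B. The first reduction removes the temperature.

**Lemma 1.** *The value $\dim_1(D)$ is invariant under rescaling of $D$. For $t<1$, put $D_t=\log(1+(1-t)D)$. Then $\dim_t(D)=\dim_1(D_t)$, and*
$$\Lambda(D_t)\le1+\frac{\log\Lambda(D)}{\log(1+(1-t)D_{\min})}.$$

Thus, for $t<1$, the dimension $\dim_t(\sigma D)$ depends on the temperature and the scale $\sigma>0$ only through $(1-t)\sigma$. When this product is large, the problem becomes that of embedding a nearly equilateral metric at $t=1$. Passing to a nearly equilateral metric is a standard step in the work on order-preserving embeddings cited above. By itself it saves almost no dimensions in the classical geometries (Section 3.5).

The second reduction uses the fact that the Hilbert distance is the sum of two oriented Funk distances. A *splitting* of a dissimilarity $R$ is a real function $F$ on ordered pairs with
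$$F(a,b)+F(b,a)=R(a,b).$$
A function $f:V\to\mathbb R$ is *admissible* for $F$ if $f(a)-f(b)\le F(a,b)$ for all $a\ne b$. It is *tight* on $(a,b)$ if equality holds there.

**Lemma 2.** *We have $\dim_1(R)\le d-1$ if and only if some splitting of $R$ has $d$ admissible functions such that every ordered pair of distinct points is tight for at least one of them.*

These functions are the log-coordinates of the embedding, up to normalization.

## 3 The Dimension as a Function of the Temperature

### 3.1 Temperatures Near One

We first record two consequences of known facts. Part (i) follows from the embedding of Johnson and Kambites (2014), and part (ii) from the $t$-triangle inequality of Amid et al. (2023a).

**Proposition 1.** *Let $D$ be a metric on $n$ points.*

*(i) If $t\le1$, then $\dim_t(D)\le n-1$.*

*(ii) If $1<t<2$ and $D(a,c)=D(a,b)+D(b,c)$ for three distinct points, then $\dim_t(D)=\infty$.*

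In particular, no connected graph other than a clique embeds exactly when $t>1$, at any scale.

Our first theorem shows that (i) is sharp. For $n\ge4$, let $M_n$ be the complete multipartite graph on $n$ vertices whose parts have size two, except for one part of size three when $n$ is odd. Let $\varphi=(1+\sqrt5)/2$.

**Theorem 1.** *If $1-\varphi<t\le1$, then $\dim_t(M_n)=n-1$. If $t=1-\varphi$ and $n$ is even, then $\dim_t(M_n)\le n/2$.*

So the worst-case dimension of the untempered Hilbert simplex is exactly $n-1$, and by Lemma 1 rescaling cannot reduce it.

### 3.2 Halving the Dimension

For the rest of the paper, set
$$k=\lceil n/2\rceil,\qquad r=\min\Big\{m\ge0:\ \binom m{\lfloor m/2\rfloor}\ge k\Big\}=(1+o(1))\log_2n.$$
The following is our main result.

**Theorem 2.** *Let $D$ be any dissimilarity on $n$ points, and let $t<1$.*

*(i) If $1+(1-t)D_{\min}\ge\Lambda(D)^{4k+2}$, then $\dim_t(D)\le\lceil n/2\rceil+r$.*

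*(ii) If $1+(1-t)D_{\min}\ge\Lambda(D)^{8}$, then $\dim_t(D)\le n/2+O(n^{2/3}\log n)$, with an absolute implied constant.*

Every $D$ satisfies both conditions at all sufficiently low temperatures. Equivalently, at any fixed $t<1$, all sufficiently large multiples of $D$ satisfy them. A parameter count gives a matching lower bound.

**Proposition 2.** *Let $n\ge4$. For Lebesgue-almost every dissimilarity $D$ on $n$ points,*
$$\dim_t(\sigma D)\ge\lceil n/2\rceil\qquad\text{for all }t<2\text{ and }\sigma>0.$$
*More generally, let $\mathcal M$ be a smooth second-countable manifold of dimension $m$. Let $\rho_\theta(p,q)$ be jointly locally Lipschitz in distinct points $p,q\in\mathcal M$ and in a parameter $\theta$ ranging over an open subset of $\mathbb R^c$. If these geometries represent a set of $n$-point dissimilarities of positive measure, then $m\ge(n-1)/2-c/n$.*

Table 1 applies these results, without any rescaling, to metrics whose distances lie in $[1,2]$. This class contains all graphs of diameter two, and hence the Erdős–Rényi graph $G(n,1/2)$ with probability tending to one.

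| Temperature | Worst-case dimension |
|---|---|
| $1<t<2$ | $\infty$ |
| $1-\varphi<t\le1$ | exactly $n-1$ |
| $t\le-254$ | between $\lceil n/2\rceil$ and $n/2+O(n^{2/3}\log n)$ |
| $t\le2-2^{4k+2}$ | between $\lceil n/2\rceil$ and $\lceil n/2\rceil+r$ |

*Table 1: The largest value of $\dim_t(D)$ over metrics on $n\ge4$ points with distances in $[1,2]$.*

### 3.3 Double-Star Coordinates

The idea behind Theorem 2 is to store each distance in only one of its two Funk halves. The other half is given a value that does not depend on the data, and a few shared coordinates realize all of these fixed values. Each remaining coordinate stores the distances along one spanning tree.

The trees come from the classical decomposition of $K_{2k}$ into $k$ double stars. The closest earlier use we know is by Petrov et al. (2010, "Case 321"). They use such trees to embed into $\ell_\infty^k$ those $2k$-point metrics that satisfy a certain ordered four-point condition. Here the freedom to choose a splitting replaces that condition.

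Let $V=\{x_1,y_1,\dots,x_k,y_k\}$, and fix a tournament on $[k]$, with arcs written $i\to j$. Put
$$L_i=\{x_j:i\to j\}\cup\{y_j:j\to i\},\qquad U_i=\{y_j:i\to j\}\cup\{x_j:j\to i\}.$$
The $i$-th oriented double star is
$$S_i=\{(x_i,y_i)\}\ \cup\ (\{x_i\}\times L_i)\ \cup\ (U_i\times\{y_i\}).$$
If $i\to j$, then $S_i$ contains $(x_i,x_j)$ and $(y_j,y_i)$, while $S_j$ contains $(x_j,y_i)$ and $(x_i,y_j)$. So every unordered pair occurs in exactly one $S_i$, with one orientation.

We call these ordered pairs *forward* and their reverses *backward*. The backward pairs are the *central* pairs $(y_i,x_i)$ and the *ordinary* pairs
$$(y_i,x_j)\ \text{ for }i\ne j,\qquad (x_j,x_i),\ (y_i,y_j)\ \text{ for }i\to j.\tag{2}$$

**Lemma 3 (Double stars).** *Let $h\le\gamma$ and $\delta_1,\dots,\delta_k$ be real numbers with*
$$2\le\delta_i\le h-1\ \text{ for all }i,\qquad \delta_j-\delta_i\le\gamma-h-2\ \text{ whenever }i\to j.\tag{3}$$
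*Let $R$ be a dissimilarity on $V$ with off-diagonal values in $[\gamma+h,\gamma+h+1]$. Let $F$ be the splitting of $R$ that equals $\gamma-\delta_i$ on $(y_i,x_i)$ and $\gamma$ on every ordinary backward pair. Then $F\ge h$ on all ordered pairs of distinct points other than the central pairs. Moreover, the function*
$$z_i(a)=\begin{cases}0&a=y_i,\\ F(x_i,y_i)-F(x_i,a)&a\in L_i,\\ F(a,y_i)&a\in U_i,\\ F(x_i,y_i)&a=x_i\end{cases}\tag{4}$$
*is admissible and is tight on all of $S_i$.*

It remains to make the backward pairs tight. With a transitive tournament, we do this using indicator vectors of sets of equal size. These form the equilateral sets in the variation norm found by Swanepoel (see Rosenmann, 2026, Proposition 6.3). To allow an aspect ratio independent of $n$, we use instead the tournament of Appendix A. The outcome is the following theorem about the untempered geometry.

**Theorem 3.** *Let $R$ be a dissimilarity on $n$ points.*

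*(i) If its off-diagonal values lie in $[4k+2,4k+3]$, there are vectors $v^R_a\in\mathbb R^{k+r+1}$, depending affinely on $R$, with $\|v^R_a-v^R_b\|_{\rm var}=R(a,b)$. In particular, $\dim_1(R)\le k+r$.*

*(ii) If its off-diagonal values lie in $[8,9]$, then $\dim_1(R)\le n/2+O(n^{2/3}\log n)$.*

Theorem 2 follows from this and Lemma 1.

### 3.4 Differentiable Versions of the Distance

For $T>0$, write $\|w\|_T=(\sum_iw_i^T)^{1/T}$ for a positive vector $w$, and put
$$\rho_{t,T}(\tilde p,\tilde q)=\log_t\big(\|\tilde p/\tilde q\|_T\,\|\tilde q/\tilde p\|_T\big).$$
This is the log-sum-exp smoothing of Nielsen and Sun (2023), followed by $\log_t\exp$. At $T=1$ it coincides with the differentiable $t$-Hilbert distance of Amid et al. (2023a). Exact representation survives at every fixed $T$, with no extra dimensions.

**Proposition 3.** *Fix $t<1$, $T>0$ and a dissimilarity $D$ on $n$ points. For all sufficiently large $\sigma$, there are points $\tilde p_a\in\tilde\Delta_t^{k+r+1}$ with $\rho_{t,T}(\tilde p_a,\tilde p_b)=\sigma D(a,b)$ for all $a\neq b$.*

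The proof corrects the smoothing error with Brouwer's theorem, a device used for equilateral sets by Brass (1999) and by Swanepoel and Villa (2008).

### 3.5 Comparison with Other Geometries

Theorem 1 shows that the saving requires tempering. The next proposition shows that tempering does not produce it in the usual competing geometries. The first part is folklore. The second is the argument of Ball (1990), with the bound noted by Petrov et al. (2010).

**Proposition 4.** *Suppose that every $n$-point metric with distances in $\{1,2\}$ embeds exactly in $(\mathcal M,\psi\circ\rho)$ for some strictly increasing $\psi$, which may depend on the metric.*

*(i) If $(\mathcal M,\rho)$ is Euclidean or hyperbolic space of dimension $m$, then $m\ge n-1$.*

*(ii) If $(\mathcal M,\rho)=\ell_\infty^m$, then $m\ge n-O(n^{2/3}\log n)$.*

Part (i) covers the tempered Klein and Poincaré models of Amid et al. (2023a). Our construction also has a consequence for order-preserving embeddings that involves no temperature.

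**Corollary 1.** *Every total preorder on the pairs of an $n$-element set is induced by the distances between $n$ distinct points of the Hilbert simplex of dimension $\lceil n/2\rceil+r$.*

Thus one explicit normed space realizes all orders of distances, ties included, in asymptotically half the dimension required by $\ell_2$ or $\ell_\infty$.

## 4 Conclusion

We determined, up to an additive logarithmic term, the dimension in which the tempered co-simplex represents all $n$-point metrics up to scale. It is $n-1$ at $t=1$ (Theorem 1) and $n/2+O(\log n)$ for every $t<1$ (Theorem 2 and Proposition 2). For $t>1$ no dimension suffices. For $t<1$ the same upper bound holds for non-metric dissimilarities and for the smoothed distances (Proposition 3). These results concern exact representation. They make no claim about the approximate low-dimensional embeddings found by gradient descent.

Two gaps remain. We do not know whether the logarithmic term can be replaced by a constant. We also have not located the transition between the two regimes. At $t=1$, every metric of aspect ratio at most $9/8$ embeds in dimension $n/2+o(n)$, whereas the proof of Theorem 1 shows that every ratio in $(3/2,2]$ can force $n-1$. It would be interesting to know whether the leading constant jumps from $1/2$ to $1$ at a single value.

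## Appendix A: Tournaments Covered by Few Rectangles

A *rectangle* is a set of ordered pairs of the form $P\times Q$. The arc set of a transitive tournament on $k$ vertices is not a union of fewer than $k-1$ rectangles, and we need a tournament that does much better. The exponent $2/3$ below also occurs in the ordered biclique partitions of Amano (2014), which solve a related but different covering problem.

**Lemma 4.** *For every $k\ge2$, there is a tournament on $k$ vertices whose arc set is a union of $O(k^{2/3}\log k)$ rectangles.*

*Proof.* By Bertrand's postulate, there is a prime $q$ with $k^{1/3}\le q\le4k^{1/3}$. It suffices to construct the tournament on $q^3$ vertices and then restrict it to $k$ of them.

Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$, and fix a linear order $\prec$ on the $q^2$ affine functions $\ell:\mathbb F_q\to\mathbb F_q$. The vertices are the pairs $(\ell,i)$ with $i\in\mathbb F_q$. Draw an arc $(\ell,i)\to(\ell',j)$ if at least one of the following holds.

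* **Type I:** $i<j$ and $\ell(j)=\ell'(j)$.
* **Type II:** $\ell\prec\ell'$, and the reverse pair is not of type I.

We check that this is a tournament. A pair and its reverse are never both of type I. If $\ell=\ell'$, exactly one direction is of type I and neither is of type II. If $\ell\prec\ell'$, the arc $(\ell',j)\to(\ell,i)$ is present exactly when it is of type I, and $(\ell,i)\to(\ell',j)$ is present exactly when it is not.

The type I arcs are the union of the $q^2$ rectangles
$$\{(\ell,i):i<j,\ \ell(j)=y\}\times\{(\ell',j):\ell'(j)=y\},\qquad j,y\in\mathbb F_q.$$

For type II, fix $\ell$ and let $w=(\ell',j)$ with $\ell\prec\ell'$. Distinct affine functions agree at no more than one point, so at most one $i$ makes $w\to(\ell,i)$ an arc of type I. Call this value $\iota(w)$, and put $\iota(w)=q$ if there is none. Then $(\ell,i)\to w$ is of type II exactly when $i\ne\iota(w)$.

Write $0,\dots,q$ in binary with $b=\lceil\log_2(q+1)\rceil$ digits. For each digit position and each $e\in\{0,1\}$, take the rectangle of pairs $((\ell,i),w)$ in which $i$ has digit $e$ and $\iota(w)$ has digit $1-e$. The union of these $2b$ rectangles is the set of type II arcs leaving the vertices $(\ell,\cdot)$. In total we have used $q^2(1+2b)$ rectangles. ∎

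## Appendix B: Proofs

**Proof of Lemma 1.** For $v\in\mathbb R^d$, the vector
$$\tilde p=\frac{e^v}{\big(\sum_ie^{(2-t)v_i}\big)^{1/(2-t)}}\tag{5}$$
lies in $\tilde\Delta_t^d$, and $\log\tilde p-v$ is a constant vector. The variation seminorm ignores constant vectors. By (1), embedding $D$ in $\tilde\Delta_t^d$ is therefore equivalent to finding $v_a\in\mathbb R^d$ with
$$\log_t\exp\|v_a-v_b\|_{\rm var}=D(a,b).$$
At $t=1$ this condition is homogeneous, which gives scale invariance. For $t<1$ it reads $\|v_a-v_b\|_{\rm var}=D_t(a,b)/(1-t)$, so $\dim_t(D)=\dim_1(D_t)$.

Finally, $1+(1-t)D_{\max}\le\Lambda(D)\,(1+(1-t)D_{\min})$. Taking logarithms and dividing by $\log(1+(1-t)D_{\min})$ gives the bound on $\Lambda(D_t)$. ∎

**Proof of Lemma 2.** Given the functions $f_1,\dots,f_d$, put $v_a=(f_1(a),\dots,f_d(a))$. Admissibility and tightness together say that
$$F(a,b)=\max_i\,\big(f_i(a)-f_i(b)\big).\tag{6}$$
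Hence $\|v_a-v_b\|_{\rm var}=F(a,b)+F(b,a)=R(a,b)$. Conversely, given such vectors $v_a$, take their coordinate functions and define $F$ by (6). ∎

**Proof of Proposition 1.** (i) Let $R=D$ if $t=1$ and $R=D_t$ otherwise. Then $R$ is a metric, because $u\mapsto\log(1+su)$ is increasing and subadditive for $s>0$. Take $F=R/2$. For each $c\in V$, the function $-R(c,\cdot)/2$ is admissible and is tight on every pair $(c,b)$. Now apply Lemmas 1 and 2.

(ii) The function $\psi(u)=\log_te^u$ is increasing and satisfies
$$\psi(u+u')=\psi(u)+\psi(u')-(t-1)\psi(u)\psi(u').$$
By the triangle inequality for $\|\cdot\|_{\rm var}$, an embedding would give
$$D(a,c)\le D(a,b)+D(b,c)-(t-1)D(a,b)D(b,c),$$
which contradicts the hypothesis. ∎

**Proof of Theorem 1.** Put $s=1-t$. By Lemma 1, we may consider $\dim_1(R)$, where $R$ equals $1$ between different parts and $\mu$ within a part. Here $\mu=2$ if $s=0$, and $\mu=\log(1+2s)/\log(1+s)$ if $s>0$. Since
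$$(1+2s)^2-(1+s)^3=s(1+s-s^2),$$
we have $\mu>3/2$ for $0\le s<\varphi$, and $\mu=3/2$ for $s=\varphi$.

Suppose $\mu>3/2$. Take an embedding of $R$ with $d$ coordinates, and define $F$ by (6). This $F$ satisfies the oriented triangle inequality. For each part $P$, let $I(P)$ be the set of coordinates that are tight on some ordered pair of distinct points of $P$.

We claim that the sets $I(P)$ are disjoint. Suppose a coordinate $f$ is tight on a pair $(a,a')$ in one part and on a pair $(b,b')$ in another. Put
$$E(u,w)=F(u,w)-f(u)+f(w).$$
Then $E\ge0$, $E$ satisfies the oriented triangle inequality, and $E(u,w)+E(w,u)=R(u,w)$. In particular, $E\le R$. Since $E(a,a')=0$,
$$\mu=E(a',a)\le E(a',b)+E(b,a)\le1+E(b,a).$$
Exchanging the two parts gives $\mu\le1+E(a,b)$. Adding the two inequalities gives $2\mu\le2+R(a,b)=3$, a contradiction.

The coordinates in $I(P)$ alone embed $P$ isometrically. Modulo constants, one coordinate gives a single point and two coordinates give a line. A line contains no equilateral triangle. Hence $|I(P)|\ge|P|$ for parts of size two or three, and so $d\ge n$. Proposition 1(i) gives the matching upper bound.

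Now suppose $\mu=3/2$ and $n=2k$. Send the two points of the $i$-th part to
$$(0,\ \mathbf 1-e_i)\quad\text{and}\quad(0,\ 2\cdot\mathbf 1+e_i)\qquad\text{in }\mathbb R\times\mathbb R^k.$$
The differences between distinct points are $(0,e_i-e_j)$ with $i\ne j$, and $\pm(0,\mathbf 1+e_i+e_j)$. Their variation is $2$ when $i\ne j$ and $3$ when $i=j$. This embeds $2R$ in dimension $k$. ∎

**Proof of Theorem 2.** Let $K=4k+2$ in case (i) and $K=8$ in case (ii). By Lemma 1 and the hypothesis, $\Lambda(D_t)\le1+1/K$. So some multiple $R$ of $D_t$ has its off-diagonal values in $[K,K+1]$, and $\dim_t(D)=\dim_1(R)$. Apply Theorem 3, which is proved below. ∎

**Proof of Proposition 2.** The function $\psi(s,u)=\int_0^ue^{s\xi}\,d\xi$ is smooth on $\mathbb R^2$. Suppose $\sigma D$ embeds in $\tilde\Delta_t^d$. With $s=(1-t)\sigma$ and $w_a=\sigma^{-1}\log\tilde p_a$, equation (1) gives
$$D(a,b)=\psi\big(s,\|w_a-w_b\|_{\rm var}\big).$$
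By translating and adding constant vectors, we may assume that one $w_a$ is zero and that every $w_a$ has last coordinate zero. So $D$ lies in the image of a locally Lipschitz map
$$\mathbb R^{1+(n-1)(d-1)}\to\mathbb R^{\binom n2}$$
that depends on neither $t$ nor $\sigma$.

If $d-1<\lceil n/2\rceil$, the domain has dimension at most $1+(n-1)^2/2$. This is less than $\binom n2$ for $n\ge4$. A locally Lipschitz map into a space of larger dimension has an image of measure zero, which proves the first claim.

For the second claim, apply the same fact in countably many charts to the map that sends $\theta$ and $n$ distinct points to their dissimilarities. It gives $nm+c\ge\binom n2$. ∎

**Proof of Lemma 3.** On a forward pair, $F(a,b)=R(a,b)-F(b,a)$. Therefore
$$F(x_i,y_i)\in[h+\delta_i,\ h+\delta_i+1],$$
and $F\in[h,h+1]$ on every other forward pair. On ordinary backward pairs, $F=\gamma\ge h$. This proves the first claim. On central pairs, $F=\gamma-\delta_j\ge1$. Note also that (3) implies $h\ge3$.

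Tightness on $S_i$ is immediate from (4). The values of $z_i$ fall into four layers:

| Layer | $y_i$ | $L_i$ | $U_i$ | $x_i$ |
|---|---|---|---|---|
| Values | $0$ | $[\delta_i-1,\ \delta_i+1]$ | $[h,\ h+1]$ | $[h+\delta_i,\ h+\delta_i+1]$ |

By (3), these layers are in weakly increasing order. We check $z_i(a)-z_i(b)\le F(a,b)$ for each pair $(a,b)\notin S_i$.

1. If $a$ is in a lower layer than $b$, the difference is at most $0$, and $F(a,b)>0$.
2. If $a$ and $b$ are in the same layer, the difference is at most $2\le h$. The pair is not central, because $x_j$ and $y_j$ always lie in different layers. So $F(a,b)\ge h$.
3. If $a=x_i$ and $b\in U_i$, or if $a\in L_i$ and $b=y_i$, the difference is at most $\delta_i+1\le h$. These pairs are not central either.
4. If $a\in U_i$ and $b\in L_i$, the difference is at most $h+2-\delta_i\le h$. This suffices unless $(a,b)=(y_j,x_j)$. In that case $i\to j$, and (3) gives
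$$h+2-\delta_i\le\gamma-\delta_j=F(y_j,x_j).$$

All other pairs going from a higher layer to a lower one belong to $S_i$. Hence $z_i$ is admissible. ∎

**Proof of Theorem 3.** If $n$ is odd, add a point whose distance to every other point is the left endpoint of the given interval. We may then take $V=\{x_1,y_1,\dots,x_k,y_k\}$.

In both cases we choose parameters that satisfy the hypotheses of Lemma 3 and also $\gamma-\delta_j\le h$ for all $j$. The functions $z_1,\dots,z_k$ make every forward pair tight. Define
$$u_0(x_j)=0,\qquad u_0(y_j)=\gamma-\delta_j.$$
This function is tight on every central pair. Its values lie in $[0,h]$, and $F\ge h$ on all other pairs, so it is admissible. It remains to treat the ordinary backward pairs (2), on which $F=\gamma$.

(i) Let $i\to j$ when $i<j$, and take
$$\gamma=h=2k+1,\qquad\delta_i=2(k+1-i).$$
Then $2\le\delta_i\le2k=h-1$, and $\delta_j-\delta_i\le-2$ for $i<j$. So (3) holds.

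Choose distinct sets $A_1,\dots,A_k\subseteq[r]$ of size $\lfloor r/2\rfloor$. For $p\in[r]$, put
$$u_p(x_j)=u_p(y_j)=\begin{cases}\gamma&p\in A_j,\\0&p\notin A_j.\end{cases}$$
The differences of $u_p$ vanish on central pairs and are at most $\gamma=h$ elsewhere, so $u_p$ is admissible. An ordinary backward pair $(a,b)$ has different indices, say $j$ for $a$ and $l$ for $b$. There is some $p\in A_j\setminus A_l$, and $u_p$ is tight on $(a,b)$.

We have used $k+r+1$ functions, and the proof of Lemma 2 gives the vectors $v^R_a$. The functions $z_i$ are affine in $R$ by (4), and the other functions do not depend on $R$.

(ii) The case $k=1$ is trivial. Otherwise take the tournament of Lemma 4, and set
$$\gamma=5,\qquad h=3,\qquad\delta_i=2.$$
Condition (3) holds, and now $F\ge3$ on all ordered pairs of distinct points, including the central ones.

Let $P\times Q$ be a nonempty rectangle consisting of ordinary backward pairs. Then $P$ and $Q$ are disjoint. Consider the function equal to $5$ on $P$, $0$ on $Q$, and $2$ elsewhere. It is tight on $P\times Q$, and its difference on any other pair is at most $3$. So it is admissible, and it suffices to write (2) as a union of few rectangles.

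Each rectangle $I\times J$ from Lemma 4 gives the two rectangles
$$\{x_j:j\in J\}\times\{x_i:i\in I\},\qquad\{y_i:i\in I\}\times\{y_j:j\in J\}.$$
Together they give exactly the pairs $(x_j,x_i)$ and $(y_i,y_j)$ with $i\to j$. The pairs $(y_i,x_j)$ with $i\ne j$ form a union of $2\lceil\log_2k\rceil$ rectangles, each obtained by prescribing opposite values for one binary digit of $i-1$ and $j-1$.

The total number of functions is $k+1+O(k^{2/3}\log k)$. Lemma 2 completes the proof. ∎

**Proof of Proposition 3.** Put $d=k+r+1$ and $K=4k+2$. For $w\in\mathbb R^d$, let
$$N_T(w)=\frac1T\log\sum_ie^{Tw_i}+\frac1T\log\sum_ie^{-Tw_i}.$$
This function is continuous, even, and unchanged by adding a constant vector. It satisfies
$$0\le N_T(w)-\|w\|_{\rm var}\le\frac2T\log d.\tag{7}$$
By (5), it suffices to find $w_a\in\mathbb R^d$ with $N_T(w_a-w_b)=G(a,b)$ for $a\ne b$, where
$$G=\frac{\log(1+(1-t)\sigma D)}{1-t}.$$

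Let $\lambda=G_{\min}/(K+\tfrac12)$. As $\sigma\to\infty$, we have $\lambda\to\infty$, and $\Lambda(G)\to1$ by Lemma 1. So for all large $\sigma$, the off-diagonal values of $G/\lambda$ lie in $[K+\tfrac12,K+1]$, and $2\log d/(T\lambda)\le\tfrac12$.

For $R$ in the cube $[K,K+1]^{\binom n2}$, take the vectors $v^R_a$ of Theorem 3(i), and define
$$\Psi(R)(a,b)=\frac{G(a,b)}\lambda-\left(\frac{N_T(\lambda v^R_a-\lambda v^R_b)}\lambda-R(a,b)\right).$$
By (7), the term in parentheses lies in $[0,\tfrac12]$. Thus $\Psi$ is a continuous map of the cube into itself, and Brouwer's theorem gives a fixed point $R$. The vectors $w_a=\lambda v^R_a$ are as required. ∎

**Proof of Proposition 4.** (i) The equilateral metric must be represented by $n$ equidistant points. In Euclidean space such points are affinely independent, so $m\ge n-1$. In the hyperboloid model in $\mathbb R^{m+1}$, their Lorentzian Gram matrix is $-((1-c)I+c\mathbf 1\mathbf 1^\top)$ for some $c>1$. This matrix is nonsingular, so again $m+1\ge n$.

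(ii) By Spencer (1977), there are $n$-vertex graphs $H$ with no $4$-cycle and with independence number $\alpha(H)=O(n^{2/3}\log n)$. Take $n$ large enough that $H$ has an edge. Let $D$ equal $2$ on the edges of $H$ and $1$ on all other pairs.

In a representation of $D$, the edges of $H$ are exactly the pairs at the largest $\ell_\infty$ distance. The pairs on which a given coordinate attains this distance form a complete bipartite subgraph of $H$. Since $H$ has no $4$-cycle, that subgraph is a star or is empty. The centers of these stars meet every edge of $H$, so $m\ge n-\alpha(H)$. ∎

**Proof of Corollary 1.** Assign strictly increasing values in $[4k+2,4k+3]$ to the successive equivalence classes of the preorder, and apply Theorem 3(i). ∎
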